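# On the Noise Conditions Under Which MMSE Amplitude Estimation Asymptotically Maximizes Envelope Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speech enhancement systems trained on the mean-square error of spectral amplitudes often reach about the same Short-Time Objective Intelligibility (STOI) as systems trained on STOI itself. The known explanation assumes that the clean amplitudes are conditionally independent across frames. We replace this assumption by a condition on the noise alone. We consider unclipped STOI with windows of $N$ frames, additive noise independent of the speech, and all speech distributions whose windows have bounded power and an envelope modulation bounded away from zero. For stationary finite-variance noise whose marginal characteristic function is nonzero on a dense set, the minimum mean-square error (MMSE) amplitude estimator is asymptotically optimal, uniformly over every such class, if and only if no memoryless function of the noise has a spectral line. For i.i.d. noise, the condition on the characteristic function is also necessary. For Gaussian noise with covariance eigenvalues bounded above and away from zero, the largest possible gain over the MMSE estimator has exact order $1/\log^2 N$, for every signal length.

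## I. Introduction

Speech enhancement systems based on deep neural networks (DNNs) are commonly trained with one criterion and judged by another. A standard training criterion is the mean-square error (MSE) of short-time spectral amplitudes (STSA), whose optimum is the STSA-MMSE estimator [1]. A standard judge is STOI [2], which is essentially an average of correlations between clean and enhanced temporal envelopes. It is therefore important to know how much this mismatch can cost.

Several studies have trained DNNs on STOI directly [3]–[5], mostly with modest gains over MSE training. Kolbæk, Tan and Jensen [6] proposed an explanation. They derived the estimator that maximizes the expected envelope linear correlation (ELC), and showed that it approaches the STSA-MMSE estimator, up to an affine map, as the envelope length $N$ grows.

Their argument applies the law of large numbers to clean amplitudes that are assumed independent given the noisy observation. Speech, however, is strongly dependent across frames, which is the reason for giving a DNN temporal context. Assuming ergodic speech would not be a satisfactory repair. It would make the amount of modulation nearly the same in all long windows, whereas it differs greatly between speech segments. Hence [6] leaves open whether the equivalence survives dependence, what it depends on, and how fast it sets in. To our knowledge, later work, such as the experimental comparison [5], has not answered these questions.

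Several ideas from other areas are relevant. Estimation of a mean absolute amplitude in Gaussian noise was studied in [7] and [8]. Cai and Low [8] proved that its minimax MSE has order $1/\log N$, and we adapt the approximation arguments and indistinguishable priors of these works. We also use deconvolution kernels [9] and the familiar role of zeros of the characteristic function in deconvolution [10]. Decorrelation of Bayesian posteriors has been obtained by adding side information [11], [12]. Here the observation cannot be altered, so we use a change of measure, related to the one used in [13] to compare estimation errors at nearby noise levels. Finally, one of our counterexamples uses the exchangeability of identically distributed sources, known from source separation [14], [15].

In this paper we study the equivalence for arbitrarily dependent speech, assuming only that each window has bounded power and non-vanishing modulation. First, for stationary finite-variance noise satisfying a mild condition on its characteristic function, we give a necessary and sufficient condition for the equivalence (Theorem 1). Second, for Gaussian noise with a well-conditioned covariance, we show that the worst-case gain from optimizing ELC has order $1/\log^2N$ (Theorem 2), the square of the Cai–Low rate. As in [6], STOI is taken without clipping and is evaluated on the estimated envelopes.

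## II. STFT-Domain Signal Model

STOI is an average over one-third octave bands, so we treat one band. Let $X_n\in\mathbb R^d$ collect the real and imaginary parts of the clean short-time Fourier transform (STFT) coefficients of that band in frame $n$. We observe

$$Y_n=X_n+V_n,\qquad n=1,\dots,M, \tag{1}$$

where the noise $V$ has zero mean and is independent of $X$. The clean band amplitude is the Euclidean norm $A_n=|X_n|$.

An estimator is any measurable map $\hat a$ from $Y=(Y_1,\dots,Y_M)$ to $\mathbb R^M$. It may depend on the distributions of speech and noise. The STSA-MMSE estimator is $\hat a_{\rm MMSE}=(\mathbb E[A_n|Y])_{n\le M}$.

## III. Approximate STOI and the Optimality Gap

For $a,b\in\mathbb R^N$ we use the normalized inner product $\langle a,b\rangle=\frac1N\sum_na_nb_n$ and its norm $\|a\|$. Let $Ha=a-\langle a,\mathbf 1\rangle\mathbf 1$. Let $\mathbf e(a)=Ha/\|Ha\|$, with $\mathbf e(a)=0$ if $Ha=0$. The ELC is

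$$\rho(a,b)=\langle\mathbf e(a),\mathbf e(b)\rangle. \tag{2}$$

A window $w$ is a set of $N$ consecutive frames. The expected approximate STOI score is

$$\Omega(\hat a)=\frac1{M-N+1}\sum_w\mathbb E\,\rho(A^w,\hat a^w), \tag{3}$$

where the superscript denotes restriction to $w$. The most that can be gained by optimizing this score instead of the MSE is

$$\Delta=\sup_{\hat a}\Omega(\hat a)-\Omega(\hat a_{\rm MMSE}). \tag{4}$$

Fix $0<\gamma<\Gamma$. We call a distribution of $X$ on $(\mathbb R^d)^M$ *admissible* if, almost surely, every window satisfies

$$\|HA^w\|\ge\gamma,\qquad\|A^w\|\le\Gamma. \tag{5}$$

No independence, stationarity or parametric form is required. The *worst-case gap* $G(N,M)$ is the supremum of $\Delta$ over admissible distributions, for the given noise and the given $\gamma,\Gamma$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $M$ or the speech distribution.

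## IV. Envelope Linear Correlation Estimator

Fix a window, number its frames $1,\dots,N$, and drop the superscript. Define

$$S=\|HA\|,\qquad\alpha=\mathbb E[\mathbf e(A)|Y],\qquad m=\mathbb E[HA|Y].$$

We call $S$ the modulation level. The conditional expected ELC of $\hat a$ is $\langle\alpha,\mathbf e(\hat a)\rangle$. As shown in [6], it is maximized by $\hat a=\alpha$. The gap for this window is therefore

$$\delta=\mathbb E\big[\|\alpha\|-\langle\alpha,\mathbf e(m)\rangle\big]. \tag{6}$$

The maximizers for overlapping windows need not be compatible, so in general

$$\Delta\le\max_w\delta_w,\qquad\text{with equality if }M=N. \tag{7}$$

The first condition in (5) cannot simply be dropped. Take white Gaussian noise, $M=N$, a unit vector $z\in\mathbb R^d$, and a zero-mean $u\in\mathbb R^N$ with $\|u\|=1$. Let $X=((1+\epsilon u_n)z)_n$ with probability $2/3$, and $X=((1-3\epsilon u_n)z)_n$ otherwise. As $\epsilon\to0$, we have $\alpha\to u/3$ and $\mathbf e(m)\to-u$ in probability, so $\delta\to2/3$.

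**Lemma 1.** *Let $\alpha,m\in\mathbb R^N$ have zero mean, with $\|\alpha\|\le1$, and let $g=\|\alpha\|-\langle\alpha,\mathbf e(m)\rangle$. For every $t>0$,*

$$g\le2\|\alpha-tm\|,\qquad g\,\|\alpha\|\le2\|\alpha-tm\|^2. \tag{8}$$

*For all $u,v\in\mathbb R^N$, the number $J=\langle\alpha,v\rangle\langle m,u\rangle-\langle\alpha,u\rangle\langle m,v\rangle$ satisfies*

$$J^2\le2g\,\|m\|^2\|u\|^2\|v\|^2. \tag{9}$$

*Proof.* The cases $\alpha=0$ and $m=0$ are immediate. Otherwise, let $\vartheta$ be the angle between the two vectors. Then

$$g=\|\alpha\|(1-\cos\vartheta)=\tfrac12\|\alpha\|\,\|\mathbf e(\alpha)-\mathbf e(m)\|^2.$$

The triangle inequality gives $\|\mathbf e(\alpha)-\mathbf e(m)\|\le\min\{2,\,2\|\alpha-tm\|/\|\alpha\|\}$, which proves (8). The Cauchy–Schwarz inequality for exterior products gives $|J|\le\|\alpha\|\|m\|\|u\|\|v\|\sin\vartheta$. Since $\|\alpha\|^2\sin^2\vartheta\le2g$, (9) follows. ∎

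For lower bounds, take deterministic zero-mean $u,v$. Write $T_u=\langle A,u\rangle$, and write $\widetilde T=T-\mathbb E[T|Y]$ for any integrable $T$. Since $\|m\|\le\Gamma$, (9) and the tower property give

$$\delta\ge\frac{(\mathbb EJ)^2}{2\Gamma^2\|u\|^2\|v\|^2},\qquad \mathbb EJ=\mathbb E\Big[\frac{T_u\widetilde T_v-T_v\widetilde T_u}{S}\Big]. \tag{10}$$

For upper bounds, note that $S^2=Q-\mu^2$, where $Q=\|A\|^2$ is the power and $\mu=\langle A,\mathbf 1\rangle$ is the mean amplitude. Given estimates $\hat Q$ and $\hat\mu$, project $\hat\mu$ onto $[0,\Gamma]$, project $\hat Q-\hat\mu^2$ onto $[\gamma^2,\Gamma^2]$, and call the square root $\hat S$. Then

$$|\hat S-S|\le\frac{|\hat Q-Q|+2\Gamma|\hat\mu-\mu|}{2\gamma}. \tag{11}$$

Because $\alpha-m/\hat S=\mathbb E[(1-S/\hat S)\,\mathbf e(A)|Y]$, (8) yields

$$\delta\le\frac2\gamma\,\mathbb E|\hat S-S|. \tag{12}$$

We always use

$$\hat Q=\frac1N\sum_n\big(|Y_n|^2-\mathbb E|V_n|^2\big)=Q+\frac1N\sum_n\big(2X_n\cdot V_n+|V_n|^2-\mathbb E|V_n|^2\big). \tag{13}$$

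In words, the modulation level may vary freely from one segment to another. It only has to be measurable from the noisy signal, and the averaging needed for this can be done over the noise.

## V. Relation to the STSA-MMSE Estimator in Stationary Noise

Let $(V_n)_{n\in\mathbb Z}$ be strictly stationary with finite variance. Let $\nu$ be its marginal distribution and $\varphi(\omega)=\mathbb Ee^{i\omega\cdot V_1}$ its characteristic function. For complex $\phi\in L^2(\nu)$ and a frequency $\theta$, the mean ergodic theorem gives the mean-square limit

$$\Pi_\theta\phi=\lim_{n\to\infty}\frac1n\sum_{k=1}^ne^{-ik\theta}\big(\phi(V_k)-\mathbb E\phi(V_k)\big). \tag{14}$$

The map $\Pi_\theta$ is a linear contraction. Moreover, $\mathbb E|\Pi_\theta\phi|^2$ is the mass at $\theta$ of the spectral measure of the centered process $\phi(V_k)$. We consider two conditions.

- **(L)** The noise is *line-free*: $\Pi_\theta\phi=0$ for all $\theta$ and all $\phi\in L^2(\nu)$.
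- **(D)** The set $\{\omega:\varphi(\omega)\ne0\}$ is dense in $\mathbb R^d$.

Condition (L) says that no memoryless function of the noise has a spectral line once its mean is removed. It holds for all mixing or weakly mixing noise. Condition (D) holds whenever $|V_1|$ has a finite exponential moment, because $\varphi$ is then real analytic.

**Theorem 1.** *Let the noise be strictly stationary, with zero mean and finite variance.*

*(a) If (L) and (D) hold, then $\sup_{M\ge N}G(N,M)\to0$ as $N\to\infty$, for all $0<\gamma<\Gamma$.*

*(b) If (L) fails, there are $0<\gamma<\Gamma$ and $c>0$ such that $G(N,N)\ge c$ for all sufficiently large multiples $N$ of 4.*

*(c) If the noise is i.i.d. and (D) fails, then for all $0<\gamma<\Gamma$ there is $c>0$ such that $G(N,M)\ge c$ for all sufficiently large $N$ and all $M\ge N$.*

Thus, under (D), the conclusion of (a) holds if and only if the noise is line-free. For i.i.d. noise, it holds if and only if (D) does.

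Parts (b) and (c) are proved in Appendices B and C. Part (a) uses the following lemma, proved in Appendix A.

**Lemma 2.** *Let $L\ge1$, and let $\psi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz with $\psi(0)=0$. There is a real function $\psi^L(x)=\int_{|\omega|\le L}c_\psi(\omega)e^{i\omega\cdot x}d\omega$ such that*

$$|c_\psi|\le CL^{d+1},\qquad|\psi(x)-\psi^L(x)|\le C(1+|x|^2)/L, \tag{15}$$

*where $C$ depends only on $d$.*

*Proof of Theorem 1(a).* Let $r_k$ be the autocovariance of $\phi(V_n)$. Wiener's lemma states that the Cesàro mean of $|r_k|^2$ converges to the sum of the squared atoms of the spectral measure. Under (L), this sum is zero. Bounding the covariance matrix by its Frobenius norm gives, for all complex weights $b_n$,

$$\mathbb E\Big|\frac1N\sum_nb_n\big(\phi(V_n)-\mathbb E\phi(V_n)\big)\Big|^2\le\|b\|^2\Big(\frac1N\sum_{|k|<N}|r_k|^2\Big)^{1/2}=o(1)\,\|b\|^2. \tag{16}$$

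The weights may be functions of $X$, since we can condition on $X$.

Apply (16) to the coordinates of $V_n$, with the coordinates of $X_n$ as weights. Apply it also to $\min\{|V_n|^2,K\}$ with unit weights, and then let $K\to\infty$. By (13), $\mathbb E|\hat Q-Q|\to0$ uniformly over admissible distributions.

Next, fix $\eta>0$ and apply Lemma 2 to $\psi(x)=|x|$ with $L$ large. Split the frequency ball into finitely many small cells. By (D), we can move the mass of each cell to a frequency $\omega_j$ with $\varphi(\omega_j)\ne0$, over a distance of at most $\epsilon$. This changes $\psi^L(x)$ by at most $\epsilon|x|\int|c_\psi|$. For small $\epsilon$ we obtain a finite sum $p(x)=\sum_jc_je^{i\omega_j\cdot x}$ with $\big||x|-p(x)\big|\le\eta(1+|x|^2)$. Put

$$\hat\mu=\operatorname{Re}\frac1N\sum_n\sum_j\frac{c_j}{\varphi(\omega_j)}e^{i\omega_j\cdot Y_n}. \tag{17}$$

Use (16) with $\phi(v)=e^{i\omega_j\cdot v}$ and $b_n=e^{i\omega_j\cdot X_n}$. It shows that $\hat\mu-\operatorname{Re}\frac1N\sum_np(X_n)\to0$ in mean square, uniformly over the speech distribution. Hence $\mathbb E|\hat\mu-\mu|\le\eta(1+\Gamma^2)+o(1)$. Since $\eta$ is arbitrary, (7), (11) and (12) complete the proof. ∎

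Two cases illustrate the theorem.

For stationary Gaussian noise, the equivalence holds exactly when the ordinary spectrum of $(V_n)$ has no lines. Necessity follows from (b). For sufficiency, the covariance of $e^{i\omega\cdot V_0}$ and $e^{i\omega\cdot V_k}$ is bounded in modulus by a constant times that of $\omega\cdot V_0$ and $\omega\cdot V_k$. By Wiener's lemma these exponentials have no lines, and their span is dense in $L^2(\nu)$.

By contrast, white Gaussian noise multiplied by a bounded, positive, non-constant random level violates (L), since $|V_n|^2$ has a line at frequency zero. Any uncertainty about the noise level therefore leaves a persistent gap for some speech distributions. This resembles the SNR wall in signal detection [16].

## VI. Size of the Gap in Gaussian Noise

We now let $(V_1,\dots,V_M)$ be Gaussian with covariance matrix $\Sigma$. Stationarity is not assumed.

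**Theorem 2.** *Fix $d$, $0<\gamma<\Gamma$ and $\kappa,\sigma>0$. There are $c,C,N_0>0$, depending only on these parameters, such that the following hold for all $M\ge N\ge N_0$.*

*(a) If $\Sigma\preceq\kappa I$, then $G(N,M)\le C/\log^2N$.*

*(b) If $\Sigma\succeq\sigma^2I$, then $G(N,M)\ge c/\log^2N$.*

Part (a) allows singular $\Sigma$. It therefore covers overlapping STFT frames of any stationary Gaussian noise with bounded spectral density. Part (b) is proved in Appendix C.

The mean amplitude can only be estimated to accuracy $(\log N)^{-1/2}$, so (12) is too weak for part (a). We also need to know that the error in the modulation level is almost uncorrelated, given $Y$, with band-limited functions of individual frames. This is the content of the next lemma, proved in Appendix D.

**Lemma 3.** *Let $\Sigma\preceq\kappa I$, let $X$ have any distribution, and let $f=f(X)$ take values in $[0,1]$. For every window and every $\omega\in\mathbb R^d$,*

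$$\frac1N\sum_n\mathbb E\Big|\mathbb E\big[\widetilde f\,e^{i\omega\cdot V_n}\,\big|\,Y\big]\Big|\le e^{2\kappa|\omega|^2}N^{-1/8}. \tag{18}$$

*Proof of Theorem 2(a).* Let $L=\epsilon\sqrt{\log N}$ for a sufficiently small constant $\epsilon$. In particular, assume $e^{2\kappa L^2}\le N^{1/16}$, and take $N_0$ so large that $L\ge1$. Put $t=\mathbb E[1/S|Y]$ and $D=1/S-t$. Appendix E shows that

$$\Pr(\|\alpha\|<c)\le C/N,\qquad\mathbb ED^4\le C/L^4. \tag{19}$$

Let $\beta=\alpha-tm=H\,\mathbb E[DA|Y]$. By (8) and (19), $\delta\le C\,\mathbb E\|\beta\|^2+C/N$. It remains to bound $\beta$.

Apply Lemma 2 to $\psi_n(v)=|Y_n-v|-|Y_n|$. This gives

$$A_n=|Y_n|+\psi_n^L(V_n)+r_n,\qquad|r_n|\le C(1+|V_n|^2)/L. \tag{20}$$

The first term contributes nothing to $\mathbb E[DA_n|Y]$, because $\mathbb E[D|Y]=0$. For the third term, Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\big(\mathbb E[Dr_n|Y]\big)^2\le(\mathbb ED^4)^{1/2}(\mathbb Er_n^4)^{1/2}\le C/L^4.$$

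The second term contributes

$$\beta_n'=\int_{|\omega|\le L}c_{\psi_n}(\omega)\,\mathbb E[De^{i\omega\cdot V_n}|Y]\,d\omega,$$

since $c_{\psi_n}$ is a function of $Y_n$. From $|D|\le1/\gamma$ we get $|\beta'_n|\le CL^{2d+1}$. Lemma 3 with $f=\gamma/S$ gives $\frac1N\sum_n\mathbb E|\beta_n'|\le CL^{2d+1}N^{-1/16}$. Hence

$$\mathbb E\|\beta'\|^2\le CL^{4d+2}N^{-1/16}\le C/L^4.$$

As $H$ is a contraction, $\mathbb E\|\beta\|^2\le C/L^4$, and (7) completes the proof. ∎

In words, the two estimators differ through a product of two errors. One is the uncertainty in the modulation level. The other is the error in approximating the amplitude by a band-limited function. Each is $O((\log N)^{-1/2})$, and the loss in correlation is quadratic in their product.

## VII. Other Estimator Inputs

The results also apply to other choices of the observation, with both competing estimators using the same one.

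*Smaller observations.* All lower bounds remain valid if the estimators see only a function of $Y$. Appendices B and C use $Y$ only through a symmetry and a total variation bound, and both are inherited by functions of $Y$.

*Larger observations.* Theorem 1(a) holds for any observation that determines $Y$, since (12) only requires $\hat S$ to be observable. Theorem 2(a) holds if the estimators see the entire noisy waveform, provided that the waveform noise is Gaussian and independent of the speech. In that case, Appendix D applies with $X,V,Y$ denoting the waveforms.

*Noisy envelopes.* The derivation in [6] conditions on $R=(|Y_n|)_n$. Theorem 1(a) holds for this observation if $\nu$ is rotation invariant. Indeed, $\hat Q$ is a function of $R$. The estimate (17) obeys the same error bound when all $Y_n$ are rotated by a fixed orthogonal matrix. Its average over such matrices is a function of $R$, and bounded convergence preserves the bound.

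Theorem 2(a) holds for $R$ if $\Sigma$ is a multiple of $I$. To see this, apply an independent uniform orthogonal matrix to each $X_n$. The distribution of $(A,R)$ is unchanged, and the directions of the $Y_n$ become independent of $(A,R)$. Observing $Y$ is then equivalent to observing $R$.

## VIII. Conclusion

We have studied how much unclipped STOI can be gained over the STSA-MMSE estimator when the speech is arbitrary apart from bounded power and non-vanishing modulation. Conditional independence is not needed for the gain to vanish. For stationary finite-variance noise satisfying (D), it vanishes uniformly over all such classes exactly when the noise is line-free. In well-conditioned Gaussian noise, its worst-case order is $1/\log^2N$.

The results are asymptotic and give no numerical guarantee at the value $N=30$ used by STOI. The lower bounds use artificial coefficient sequences, which need not be STFTs of natural speech. They show that, within model (1), a faster guarantee must rest on further properties of speech. So must any guarantee for noise with spectral lines.

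## Appendix A: Fourier Representations of the Amplitude

Write $\mathcal Ff(\omega)=\int f(x)e^{-i\omega\cdot x}dx$. Fix a real even Schwartz function $k$ with $\int k=1$ and with $\mathcal Fk$ supported in the unit ball. Put $k_L(x)=L^dk(Lx)$.

*Proof of Lemma 2.* Let $\psi_1(x)=\psi(x)(1-|x|/L)_+$. This function is 2-Lipschitz, and it satisfies $|\psi-\psi_1|\le|x|^2/L$ and $\int|\psi_1|\le CL^{d+1}$. Set $\psi^L=\psi_1*k_L$. Then $|\psi^L-\psi_1|\le\frac2L\int|x||k(x)|dx$, and Fourier inversion gives

$$c_\psi(\omega)=(2\pi)^{-d}\,\mathcal F\psi_1(\omega)\,\mathcal Fk(\omega/L).$$

Both bounds in (15) follow. ∎

We also use the identity underlying energy distances [17],

$$|x|=c_d\int_{\mathbb R^d}\frac{1-\cos(\omega\cdot x)}{|\omega|^{d+1}}\,d\omega,\qquad c_d>0. \tag{21}$$

It holds because the integral is finite, rotation invariant and homogeneous of degree one in $x$.

## Appendix B: Speech That Imitates the Noise

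This appendix proves Theorem 1(b). Assume that (L) fails.

### A. A fluctuating mean amplitude

Let $\phi_x(y)=|y+x|-|y|$. We claim that $\Pi_\theta\phi_x\ne0$ for some $x$ and $\theta$.

Suppose not, and fix $\theta$ and a square-integrable random variable $Z$. By the Riesz representation theorem, $\mathbb E[Z\,\Pi_\theta\phi]=\int\phi\,d\chi$ for a complex measure $\chi$ with a density in $L^2(\nu)$. This measure has total mass zero and a finite first moment. By supposition, $\int|y+x|\,\chi(dy)$ does not depend on $x$. Therefore, by (21),

$$0=\iint|y-y'|\,\chi(dy)\,\bar\chi(dy')=-c_d\int\frac{|\mathcal F\chi(\omega)|^2}{|\omega|^{d+1}}\,d\omega.$$

So $\chi=0$. As $Z$ and $\theta$ were arbitrary, (L) holds, which is a contradiction.

Fix such $x$ and $\theta$, and take real or imaginary parts in (14). For all large $n$, this gives weights $s_k\in[-1,1]$ for which $\frac1n\sum_ks_k\phi_x(V_k)$ has variance bounded away from zero. The variance is convex in the weights, so we may take $s_k=\pm1$. The sum is then a difference of two averages of the form $\frac1n\sum_k|V_k+x_k|$, with $x_k\in\{0,x\}$.

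Put $N=2n$, with $n$ even. For one of these two arrays,

$$B(V)=\frac1N\sum_{k\le n}|V_k+x_k|\quad\text{satisfies}\quad\operatorname{Var}B(V)\ge c_0>0, \tag{22}$$

where $c_0$ does not depend on $N$.

### B. The speech distribution

Let $u$ equal $-1$ on the first $n$ frames and $+1$ on the others. Let $v$ vanish on the first $n$ frames and alternate between $\pm\sqrt2$ on the others. Then $\mathbf 1,u,v$ are orthonormal. The vector $b=\mathbf 1+u+v$ vanishes on the first half and exceeds $1/2$ on the second.

Let $\lambda\ge2|x|$ be large. For $k>n$, put $x_k=\lambda b_k\epsilon_kz$, where $z\in\mathbb R^d$ is a unit vector and the $\epsilon_k$ are independent fair signs. Define

$$K(V)^2=\frac1N\sum_{k\le N}(|V_k|+|x|)^2.$$

These variables are uniformly integrable over $N$, being averages of identically distributed integrable variables. With $V'$ an independent copy of the noise, let

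$$X_k=x_k+V'_k\,\mathbf 1\{K(V')\le\lambda/2\}.$$

Then $W=A-\lambda b$ satisfies $\|W\|\le\min\{K(V'),\lambda/2\}$. Hence this distribution is admissible with $\gamma=\lambda/2$ and $\Gamma=3\lambda$.

### C. The gap

Below, $o(1)$ denotes a quantity whose absolute value tends to zero when we first take $\limsup_N$ and then let $\lambda\to\infty$.

Put $\tau=\langle W,u\rangle$ and $\xi=\langle W,v\rangle$. Then $T_u=\lambda+\tau$, $T_v=\lambda+\xi$, and $S^2=2\lambda^2+2\lambda(\tau+\xi)+\|HW\|^2$. Taylor expansion gives

$$\frac{T_u}S=\frac1{\sqrt2}+\frac{\tau-\xi}{2\sqrt2\lambda}+O\Big(\frac{\|W\|^2}{\lambda^2}\Big),\qquad\frac{T_v}S=\frac1{\sqrt2}-\frac{\tau-\xi}{2\sqrt2\lambda}+O\Big(\frac{\|W\|^2}{\lambda^2}\Big).$$

Uniform integrability implies $\mathbb E\|W\|^4/\lambda^2=o(1)$, and $\tau,\xi$ have bounded second moments. Substituting in (10) and applying Cauchy–Schwarz to the remainders, we obtain

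$$2\sqrt2\,\lambda\,\mathbb EJ=\mathbb E\widetilde\tau^{\,2}-\mathbb E\widetilde\xi^{\,2}+o(1). \tag{23}$$

For $k>n$ and any $y\in\mathbb R^d$,

$$0\le|x_k+y|-\lambda b_k-\epsilon_k\,z\cdot y\le\min\{2|y|,\,|y|^2/\lambda\}.$$

At $y=V_k'$, the right side is $o(1)$ in mean square. Averages of the terms $\epsilon_k\,z\cdot V_k'$ with bounded deterministic weights have second moment $O(1/N)$. Also, $\xi=0$ when $K(V')>\lambda/2$. It follows that $\mathbb E\widetilde\xi^{\,2}\le\mathbb E\xi^2=o(1)$. It also follows that

$$\tau_0(V'):=\frac1N\sum_ku_k\big(|x_k+V'_k|-\lambda b_k\big)=-B(V')+o(1)\quad\text{in mean square}.$$

Let $\mathcal E$ be the event that both $K(V)$ and $K(V')$ are at most $\lambda/2$. On $\mathcal E$, we have $\tau=\tau_0(V')$ and $Y_k=x_k+V_k'+V_k$. Exchanging $V$ and $V'$ preserves their joint distribution, the event $\mathcal E$, and the value of $Y$ on $\mathcal E$. Thus, with $h(Y)=\mathbb E[\tau|Y]$,

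$$\begin{aligned}2\,\mathbb E\widetilde\tau^{\,2}&\ge\mathbb E\,\mathbf 1_{\mathcal E}\big[(\tau_0(V')-h(Y))^2+(\tau_0(V)-h(Y))^2\big]\\&\ge\tfrac12\,\mathbb E\,\mathbf 1_{\mathcal E}\big(\tau_0(V')-\tau_0(V)\big)^2=\operatorname{Var}B(V)+o(1).\end{aligned}$$

The last step uses $\Pr(\mathcal E^c)=o(1)$, $B\le K$ and uniform integrability. By (22) and (23), $2\sqrt2\,\lambda\,\mathbb EJ\ge c_0/2+o(1)$. Fixing a sufficiently large $\lambda$, (10) and (7) prove the claim. ∎

## Appendix C: Indistinguishable Speech Distributions

This appendix proves Theorems 1(c) and 2(b) through a common construction.

**Lemma 4.** *Fix $0<\gamma<\Gamma$ and $K<\infty$. Let $P_0,P_1$ be distributions on $\mathbb R^d$ with the same second moment $q=\int|x|^2dP_j$, with $\int|x|^4dP_j\le K$, and with mean amplitudes $\mu_j=\int|x|\,dP_j$. Let the noise be the sum of two independent processes, one of which is i.i.d. with marginal $\nu_1$. Suppose that $P_0*\nu_1$ and $P_1*\nu_1$ are within $N^{-2}$ in total variation. Then, for $M\ge N\ge N_0$,*

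$$G(N,M)\ge c\,(\mu_1-\mu_0)^4-CN^{-1/2}, \tag{24}$$

*where $c,C,N_0$ depend only on $\gamma,\Gamma,K$.*

*Proof.* Take a large integer $p\ge3$ and set $h=\sqrt p\,(\gamma+\Gamma)/2$. Frames $n\equiv0\pmod p$ are *loud* and equal a fixed vector of norm $h$. Frames $n\equiv1\pmod p$ are *random*. All other frames are *silent* and equal zero.

Starting at frame 1, divide time into chunks of $N$ frames, and group these into blocks of $\lceil\sqrt N\rceil$ chunks. Each block independently draws a fair bit $\Theta$, and then draws its random frames i.i.d. from $P_\Theta$. If the random frames of a chunk have total energy above $(q+1)N/p$, reset them to zero. By Chebyshev's inequality, a reset has probability $O(1/N)$ per chunk and $O(N^{-1/2})$ per block. Keep the first $M$ frames.

A window meets at most two chunks. Its random frames therefore contribute to $A$ a vector of norm at most $\sqrt{2(q+1)/p}$. The loud frames contribute a vector with squared norm $h^2/p+O(1/N)$ and centered squared norm $(1-1/p)h^2/p+O(1/N)$. Hence we can fix $p$, depending only on $\gamma,\Gamma,K$, so that the distribution is admissible for large $N$ and

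$$s_j^2=\frac{h^2+q}p-\frac{(h+\mu_j)^2}{p^2}\in[\gamma^2,\Gamma^2],\qquad j=0,1.$$

Since $|s_1^2-s_0^2|\ge2h|\mu_1-\mu_0|/p^2$, we have $|1/s_1-1/s_0|\ge c|\mu_1-\mu_0|$.

Consider a window inside one block, with bit $\Theta$. Choose $u$ so that $T_u$ is the average amplitude of the random frames minus that of the silent frames. Choose $v$ in the same way for the loud frames. Both vectors have zero mean and bounded norm. Moreover, $T_v=h$ and $T_u$ is bounded. The moment assumptions and the bound on resets give

$$\mathbb E|S-s_\Theta|+\mathbb E|T_u-\mu_\Theta|=O(N^{-1/2}). \tag{25}$$

Therefore (10) becomes

$$\mathbb EJ=-h\,\mathbb E\big[\widetilde T_u/S\big]=-h(\mu_1-\mu_0)\Big(\frac1{s_1}-\frac1{s_0}\Big)\mathbb E\operatorname{Var}(\Theta|Y)+O(N^{-1/2}).$$

The distributions of $Y$ given $\Theta=0$ and given $\Theta=1$ differ in total variation by at most $N\lceil\sqrt N\rceil N^{-2}+O(N^{-1/2})$. The other blocks and the second noise component cannot increase this distance, because they are independent of the block and its i.i.d. noise. For large $N$ the distance is at most $1/2$. With $\pi=\Pr(\Theta=1|Y)$, it follows that

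$$\mathbb E\operatorname{Var}(\Theta|Y)\ge\tfrac12\,\mathbb E\min\{\pi,1-\pi\}\ge\tfrac18.$$

By (10), $\delta\ge c(\mu_1-\mu_0)^4-CN^{-1/2}$ for this window.

It remains to attain these gains simultaneously on overlapping windows. Let $\Theta(n)$ be the bit of the block containing frame $n$, and set

$$\hat a_n=\mathbb E[A_n/s_{\Theta(n)}|Y].$$

In a window inside one block, (25) gives $\mathbb E\|\alpha-H\hat a\|\le\mathbb E|1-S/s_\Theta|=O(N^{-1/2})$. By (8), with $H\hat a$ in place of $m$, the expected ELC of $\hat a$ is at least $\mathbb E\|\alpha\|-O(N^{-1/2})$. Windows that cross a block boundary form a fraction at most $N^{-1/2}$ of all windows, and each loses at most 2. This proves (24). ∎

To construct $P_0$ and $P_1$, let $\mathcal Ff$ be a nonzero, nonnegative, even, smooth function with compact support away from the origin. Then $f$ is a real Schwartz function with $\int f=\int|x|^2f=0$. Normalize it so that $\int|f|=2$, and let $P_1,P_0$ have densities $f_+,f_-$. They have equal second moments and finite fourth moments. By (21),

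$$\mu_1-\mu_0=-c_d\int\frac{\mathcal Ff(\omega)}{|\omega|^{d+1}}\,d\omega\ne0. \tag{26}$$

*Proof of Theorem 1(c).* The zero set of $\varphi$ is symmetric, excludes the origin, and has non-empty interior. Choose $\mathcal Ff$ supported in it. Then $P_0*\nu=P_1*\nu$, and Lemma 4 applies. ∎

*Proof of Theorem 2(b).* Since $\Sigma\succeq\sigma^2I$, the noise has an independent i.i.d. component with $\nu_1=\mathcal N(0,\sigma^2I_d)$. Choose $\mathcal Ff$ supported in $1\le|\omega|\le2$, and replace $f$ by $f_L(x)=L^df(Lx)$, with $L\ge1$. The fourth moments stay bounded, and $|\mu_1-\mu_0|=c/L$.

The function $g=f_L*\nu_1$ satisfies $\sup|g|\le CL^de^{-\sigma^2L^2/2}$ by Fourier inversion. It also satisfies $\int|x|^2|g|\le C$. Splitting the integral at $|x|=N^2$ gives

$$\int|g|\le CN^{2d}L^de^{-\sigma^2L^2/2}+CN^{-4}.$$

For $L=C_1\sqrt{\log N}$, with $C_1$ and $N$ large, this is at most $N^{-2}$. Lemma 4 gives $G(N,M)\ge cL^{-4}-CN^{-1/2}$, which is at least $c/\log^2N$ for large $N$. ∎

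## Appendix D: Conditional Decorrelation in Gaussian Noise

This appendix proves Lemma 3. We use the Gaussian Poincaré inequality: if $\Sigma\preceq\kappa I$, then

$$\operatorname{Var}\Phi(V)\le\kappa\,\mathbb E|\nabla\Phi(V)|^2 \tag{27}$$

for locally Lipschitz $\Phi$.

Let $F(y)$ be an everywhere-defined Borel version of $\mathbb E[f|Y=y]$ with values in $[0,1]$, so that $\widetilde f=f-F(Y)$. Put $\ell=\kappa|\omega|^2$ and $\ell_n=\operatorname{Var}(\omega\cdot V_n)\le\ell$. For complex $\zeta$, define

$$\Lambda_n(\zeta)=\exp\big(\zeta\,\omega\cdot V_n-\zeta^2\ell_n/2\big).$$

For real $t$, weighting by $\Lambda_n(t)$ shifts the Gaussian vector $V$ by the deterministic vector $b_n=t\,\mathbb E[(\omega\cdot V_n)V]$. This also holds for singular $\Sigma$. Thus, for bounded measurable $\Phi$,

$$\mathbb E[\Lambda_n(t)\Phi(X,Y)]=\mathbb E\,\Phi(X,Y+b_n). \tag{28}$$

Since $F(Y+b_n)$ is a function of $Y$, orthogonality and (28) give

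$$\mathbb E\big(F(Y+b_n)-F(Y)\big)^2=\mathbb E\big(f-F(Y+b_n)\big)^2-\mathbb E\widetilde f^{\,2}=\mathbb E\big[\widetilde f^{\,2}(\Lambda_n(t)-1)\big].$$

The average of the $\Lambda_n(t)$ over the window has mean one. By (27), its variance is at most $\ell t^2e^{\ell t^2}/N\le e^{2\ell t^2}/N$. As $|\widetilde f|\le1$, we get

$$\frac1N\sum_n\mathbb E\big(F(Y+b_n)-F(Y)\big)^2\le e^{\ell t^2}N^{-1/2}. \tag{29}$$

Take complex Borel functions $h_n$ with $|h_n|\le1$, and consider the entire function

$$\Psi(\zeta)=\frac1N\sum_n\mathbb E\big[\widetilde f\,h_n(Y)\Lambda_n(\zeta)\big].$$

For real $t$, (28) and conditioning on $Y$ show that the $n$th term equals $\mathbb E[(F(Y)-F(Y+b_n))\,h_n(Y+b_n)]$. By (29) and Cauchy–Schwarz, $|\Psi(t)|\le e^{\ell t^2/2}N^{-1/4}$. Furthermore, $|\Lambda_n(t+iy)|=\Lambda_n(t)e^{y^2\ell_n/2}$, so $|\Psi(t+iy)|\le e^{\ell y^2/2}$.

Consequently, $\Psi(\zeta)e^{-\ell\zeta^2/2}$ is bounded on the strip $0\le\operatorname{Im}\zeta\le2$. Its modulus is at most $N^{-1/4}$ on the lower edge and at most $e^{4\ell}$ on the upper edge. Hadamard's three-lines theorem bounds it on the middle line by the geometric mean of these values. Hence $|\Psi(i)|\le e^{2\ell}N^{-1/8}$.

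Finally, choose $h_n(Y)$ to cancel the phase of $\mathbb E[\widetilde fe^{i\omega\cdot V_n}|Y]$. Since $\Lambda_n(i)=e^{\ell_n/2}e^{i\omega\cdot V_n}$, the value $\Psi(i)$ is at least the left side of (18). ∎

## Appendix E: Deconvolution of the Envelope

This appendix proves (19). Let $\Sigma_n\preceq\kappa I_d$ be the covariance of $V_n$. For $L\ge1$, define a real kernel $k_{L,n}$ by

$$\mathcal Fk_{L,n}(\omega)=\mathcal Fk(\omega/L)\,e^{\omega^T\Sigma_n\omega/2}.$$

This transform is supported in $|\omega|\le L$, and its derivatives of order at most $d+2$ are bounded by $e^{CL^2}$. Fourier inversion therefore gives $\int(1+|x|)|k_{L,n}|\le e^{CL^2}$.

Let $h_n=|\cdot|*k_{L,n}$. Both $|h_n(0)|$ and the Lipschitz constant of $h_n$ are at most $e^{CL^2}$. Moreover, $\mathbb Eh_n(x+V_n)=(|\cdot|*k_L)(x)$, which is within $C/L$ of $|x|$.

Put $B_n=h_n(Y_n)$. Let $u\in\mathbb R^N$ be any function of $X$ with $\|u\|\le1$. Applying (27) conditionally on $X$ gives

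$$\langle u,B\rangle=\langle u,A\rangle+b+Z,\qquad|b|\le C/L,\qquad\mathbb EZ^2\le e^{CL^2}/N. \tag{30}$$

*First bound.* Take $u=\mathbf e(A)$, and take $L$ to be a constant so large that $|b|\le\gamma/2$. Since $\langle\mathbf e(A),A\rangle=S\ge\gamma$, conditioning (30) on $Y$ yields

$$\langle\alpha,B\rangle\ge\gamma/2+\mathbb E[Z|Y].$$

By Chebyshev's inequality, the right side is at least $\gamma/4$ outside an event of probability $C/N$. Also, $\|B\|^2\le C(1+\frac1N\sum_n|V_n|^2)$. The average here has mean at most $d\kappa$ and, by (27), variance at most $C/N$. So $\|B\|\le C$ outside an event of probability $C/N$. Cauchy–Schwarz now gives $\Pr(\|\alpha\|<c)\le C/N$.

*Second bound.* Take $u=\mathbf 1$ and $L=\epsilon\sqrt{\log N}$, with $\epsilon$ so small that $\mathbb EZ^2\le N^{-1/2}$ in (30). Use $\hat\mu=\langle\mathbf 1,B\rangle$ to form $\hat S$. By (13) and (27), $\mathbb E(\hat Q-Q)^2\le C/N$. Hence (11) gives

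$$\Big|\frac1S-\frac1{\hat S}\Big|\le\min\Big\{\frac1\gamma,\ \frac CL+Z'\Big\},$$

where $Z'\ge0$ and $\mathbb EZ'^2\le CN^{-1/2}$. The fourth moment of the left side is therefore at most $CL^{-4}+C\,\mathbb EZ'^2\le CL^{-4}$.

The variable $D$ equals $1/S-1/\hat S$ minus its conditional mean given $Y$. Conditional expectation contracts fourth moments, so

$$\mathbb ED^4\le16\,\mathbb E|1/S-1/\hat S|^4\le C/L^4.\qquad∎$$
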